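# Stationary learning fails in random two-team zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent-ascent and its optimistic variants can be repelled by the Nash equilibrium of a two-team zero-sum game. Kalogiannis, Panageas and Vlatakis-Gkaragkounis showed this on a four-player example and repaired it by giving the players memory. We prove that no repair of this kind scales. We study a Gaussian version of their example with $n$ players per team. We allow every first-order rule that is time-invariant, rests at equilibria and is smooth there. The rule may be centralized and have any finite amount of memory. With probability $1-e^{-\Omega(n)}$, no equilibrium of the game attracts the rule, even locally, with relaxation time and overshoot below $\exp(n^{\Omega(1)})$. This remains true if the rule is chosen using $n^{2-\theta}$ bits of advice about the game, for any fixed $\theta>0$. In contrast, an uncoupled rule that knows the parity of the round stabilizes every equilibrium of these games. The proof rests on a new bound for the Gaussian measure of the set of symmetric matrices that one real controller can stabilize.

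## 1 Introduction

Negative results on learning in games usually exhibit one hard game. Hart and Mas-Colell (2003) gave a game that defeats memoryless uncoupled dynamics, and Shamma and Arslan (2005) then learned it with auxiliary states. Two-team zero-sum games have a similar history. Kalogiannis et al. (2023) introduced *generalized matching pennies* (GMP). Its equilibrium repels gradient descent-ascent (GDA), optimistic GDA (OGDA), optimistic multiplicative weights (OMWU) and extragradient (EG). They stabilized it with KPV-GDA, which adds a washout filter to GDA.

Their evidence for this approach was of two kinds. Every nondegenerate equilibrium can be stabilized by some gain matrices, although these are built from the game. Also, fixed scalar gains solved almost all of the small random games they tried. This leaves room for one well-designed filter that works on typical games.

**Our class of games.** Each of $2n$ players has two actions, and every pair interacts through an independent Gaussian coefficient. Interactions between teammates are weaker than those between opponents by a factor $\omega\in(0,1)$. At $\omega=0$ the game is bilinear, and OGDA converges from every initial point (Popov, 1980).

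**Solution concept.** We ask only that *some* Nash equilibrium attract the play that starts arbitrarily close to it, at a rate that is not astronomically slow.

**The control point of view.** Near an equilibrium, a time-invariant rule is a linear controller and the Hessian of the game is the plant. Memory makes the controller an essentially arbitrary rational matrix function. The game also has exponentially many candidate supports, and the rule needs to succeed on only one. We therefore ask:

> *Can any time-invariant first-order rule, given unlimited memory, stabilize a Nash equilibrium of a typical two-team zero-sum game?*

**Our results.** First, with high probability a constant fraction of the players randomize in every equilibrium (Theorem 3.1).

Second, for every stationary rule, with high probability each equilibrium is unstable or has stretched-exponential relaxation time or overshoot (Theorem 3.2). The conclusion holds simultaneously for any $\exp(n^{2-\theta})$ rules. In particular it applies to GDA, OGDA, OMWU and KPV-GDA, and it extends to EG (Corollary 3.3).

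Third, we isolate the cause in a theorem about random matrices (Theorem 3.4). One real controller stabilizes, with moderate constants, only a set of $d\times d$ Hessians of measure $\exp(-d^{2-\theta})$.

Finally, we show that time-invariance cannot be dropped and that the amount of advice is nearly optimal (Theorem 3.5).

**Existing impossibility results.** The closest work is by Toonsi and Shamma (2023, 2025). They show that each regular completely mixed equilibrium is learned by some higher-order uncoupled rule, while each such rule fails on some specially constructed game. Their conclusion is outright instability, and ours also allows extremely poor stability. However, ours holds for all equilibria of almost all games in a fixed ensemble, and for centralized rules with advice. Appendix A discusses other work and the sources of our tools.

## 2 Preliminaries

**Our setting.** There are $N=2n$ players. Team $A$ consists of the first $n$ and minimizes; team $B$ maximizes. Put $\sigma_i=-1$ on $A$, $\sigma_i=1$ on $B$, and $D=\operatorname{diag}(\sigma)$. Player $i$ plays Heads with probability $(1+z_i)/2$, where $z_i\in[-1,1]$. The utility of team $B$ is
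$$U(z)=\tfrac12 z^\top Jz+h^\top z, \tag{1}$$
with $J$ symmetric and zero on the diagonal. After playing $z$, the players observe $g=\nabla U(z)=Jz+h$.

A profile is a Nash equilibrium if $g_i=0$ whenever $|z_i|<1$, and $\sigma_iz_ig_i\ge0$ whenever $|z_i|=1$. It is *quasi-strict* if these inequalities are strict. Its *mixing set* is $S=\{i:|z_i|<1\}$.

**Definition 2.1 (Random GMP).** Fix $\omega\in(0,1)$ and $\beta\ge0$. The coefficients $J_{ij}$ ($i<j$) and $h_i$ are independent centered Gaussians. The variance of $J_{ij}$ is $1/n$ for opponents and $\omega^2/n$ for teammates. The variance of $h_i$ is $\beta^2$.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\operatorname{dist}_F$ for Frobenius distance. Positive constants $c,C$ may depend on fixed parameters such as $\omega$ and $\beta$, but never on the dimension or the rule. It is standard that $\|J\|\le C_J$ with probability $1-e^{-cn}$, for an absolute constant $C_J$.

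**Stationary rules.** Call $(z,g)\in[-1,1]^N\times\mathbb R^N$ a *rest pair* if for each $i$ either $|z_i|<1$ and $g_i=0$, or $|z_i|=1$ and $\sigma_iz_ig_i>0$. These are exactly the observations that arise at quasi-strict equilibria of games (1). For a given face of the cube, they form a manifold with coordinates $(z_S,g_{S^c})$.

**Definition 2.2.** A *stationary rule* has a state space contained in a Euclidean space of any finite dimension, and evolves by
$$z_t=\pi(s_t),\qquad s_{t+1}=\Phi\big(s_t,\nabla U(z_t)\big).$$
The maps $\pi$ and $\Phi$ do not depend on $t$ or on the game. We require the following.

1. Each rest pair has a state $\bar s(z,g)$, depending on it in a $C^1$ way, with $\pi(\bar s)=z$ and $\Phi(\bar s,g)=\bar s$.
2. The maps $\pi$ and $\Phi$ agree with $C^1$ maps near each $\bar s(z,g)$ and each $(\bar s(z,g),g)$, respectively.

The rule sees the feedback of all players and need not move anyone toward a better response. It may have other fixed points.

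**Definition 2.3.** Let $z^*$ be a quasi-strict equilibrium, let $g^*=\nabla U(z^*)$, and let $M\ge2$. We call $z^*$ *$M$-stable* if, for every rest pair $(z,g)$ close enough to $(z^*,g^*)$ and every small enough $e\in\mathbb R^N$, the play started from $s_0=\Phi(\bar s(z,g),g+e)$ satisfies
$$\|z_t-z^*\|\le M\exp(-t/M)\,\big(\|z-z^*\|+\|g-g^*\|+\|e\|\big)\qquad\text{for all }t\ge0 .$$

So the rule starts at rest near the equilibrium, receives one slightly wrong observation, and must recover. Ordinary local exponential stability of the state, with overshoot and relaxation time at most $M_0$, implies $M$-stability with $M=O(L^3M_0)$. Here $L\ge1$ bounds the local Lipschitz constants of $\pi,\Phi,\bar s$.

### 2.1 Two illustrative examples

**Four players.** Up to a constant, the GMP of Kalogiannis et al. (2023) is
$$U(z)=-\tfrac14(z_1+z_2)(z_3+z_4)-\tfrac\omega2z_1z_2+\tfrac\omega2z_3z_4 .$$
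It has no pure equilibrium for $\omega\in(0,1)$. Theorem 3.1 shows that the same range forces mixing in the random game.

**A rule as a curve of matrices.** Let $H$ be the Hessian at a completely mixed equilibrium. The response of the play to one feedback error has generating function $(Q(\zeta)-H)^{-1}$, where $Q$ describes the rule. With step size $\eta$ and $q=(\zeta^{-1}-1)/\eta$,
$$Q_{\rm GDA}=qD,\qquad Q_{\rm KPV}=q\,\frac{q+p-k}{q+p}\,D,$$
where $k,p$ are the scalar gains of KPV-GDA. Both curves are real on the real axis, infinite at $\zeta=0$ and zero at $\zeta=1$. Stability requires the response to have no pole in the unit disc. Our proof uses only such general properties.

## 3 Main results

All proofs are in Appendix C.

### 3.1 On the shape of the equilibria

**Theorem 3.1 (Many players mix).** There are $\delta,c>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cn}$. Every Nash equilibrium of the random GMP is quasi-strict, its mixing set has $|S|\ge\delta N$, and $J_{SS}$ is invertible.

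### 3.2 Failure of all stationary first-order methods

**Theorem 3.2 (Stationary rules fail).** Fix $\omega\in(0,1)$, $\beta\ge0$ and $\theta\in(0,1]$. There are $c,n_0>0$ with the following property. Let $n\ge n_0$, and fix any list of at most $\exp(n^{2-\theta})$ stationary rules. With probability at least $1-e^{-cn}$, no Nash equilibrium of the random GMP is $\exp(n^{\theta/40})$-stable for any rule on the list.

**Corollary 3.3.** Let $M=\exp(n^{1/40})$, and fix parameters for the methods in Appendix B. With probability at least $1-e^{-cn}$, no equilibrium is $M$-stable for GDA, OGDA, OMWU or KPV-GDA. For EG with step size in $(0,1]$, no equilibrium satisfies $\|z_t-z^*\|\le M\exp(-t/M)\|z_0-z^*\|$ for all $t$ and all $z_0$ near $z^*$.

**Remark 1 (Advice).** The rule may be picked from the list after seeing the game. For $\theta=1/2$, this permits $n^{3/2}$ bits of advice. That is enough to specify an equilibrium and individual gains for all players to very high precision. Kalogiannis et al. noted that designing their gain matrices might require knowing the equilibrium. Theorem 3.2 shows that much more is required.

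**Remark 2 (Scope).** The theorem concerns stability, and is not a claim of computational hardness. It does not prevent a trajectory from landing exactly on an unstable equilibrium. It is asymptotic, and we have not optimized the constant $40$.

### 3.3 Simultaneous stabilization of random matrices

Write $\tau=\frac1d\operatorname{tr}$. A GOE matrix is a real symmetric $d\times d$ matrix with density proportional to $\exp(-d\|W\|_F^2/4)$.

Let $Q$ be a $d\times d$ meromorphic function on $|\zeta|<1+1/M$. Let $\mathcal S(Q,M)$ be the set of real symmetric $H$ for which $(Q-H)^{-1}$ extends holomorphically to this disc, vanishes at $0$, and has norm at most $M$ throughout.

Call a real symmetric $Q_0$ *$b_*$-admissible* if its spectrum, with multiplicities, is symmetric about $0$ and $\tau\big((Q_0^2+b_*)^{-1}\big)\ge1$. For example, $Q_0=0$ is $1$-admissible.

**Theorem 3.4.** For every $b_*\in(0,1]$ there are $c_0,\varepsilon_0>0$ with the following property. Let $d^{-1/5}\le\varepsilon\le\varepsilon_0$ and $2\le M\le\exp(c_0\varepsilon^{-1/7})$. Suppose that $Q$ is real on the real axis and that $Q(1)$ is $b_*$-admissible. Then a GOE matrix $W$ satisfies
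$$\Pr\Big[\operatorname{dist}_F\big(W,\mathcal S(Q,M)\big)\le\varepsilon^2\sqrt d\Big]\le\exp(-d^2\varepsilon^4/20).$$

The bound does not involve the degree of $Q$, which is why memory does not help.

The idea is as follows. If $Q$ stabilizes a typical $W$, then the mean of $\log|\det(Q(\zeta)-W)|$ is almost harmonic once the poles are removed. Near real matrices close to $Q(1)$, this mean is strictly subharmonic along every moving curve. Hence $Q$ moves very slowly in the hyperbolic metric of the disc. But it must travel from $Q(1)$ to infinity within hyperbolic distance about $\log M$.

### 3.4 An alternating method

Let $\operatorname{clip}$ denote coordinatewise projection onto $[-1,1]$. In round $t$, let player $i$ update by
$$z_i\leftarrow\begin{cases}\operatorname{sign}(z_i+\eta\sigma_ig_i)&\text{if }|z_i+\eta\sigma_ig_i|\ge1,\\ \operatorname{clip}\big(z_i+(-1)^t\eta g_i\big)&\text{otherwise.}\end{cases}\tag{ALT}$$
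This rule is uncoupled. It adapts to the cube the idea of alternating step signs, which Shugart and Altschuler (2025) used for min-max problems.

**Theorem 3.5 (A clock, or the whole game, suffices).** Let $\eta=1/C_J$.

1. With probability $1-e^{-cn}$, every equilibrium $z^*$ of the random GMP attracts (ALT). For $z_0$ near $z^*$ and $t\ge1$,
$$\|z_t-z^*\|\le4\big(1-\eta^2\|J_{SS}^{-1}\|^{-2}\big)^{\lfloor(t-1)/2\rfloor}\|z_0-z^*\|.$$
2. If $\beta=0$, then $z^*=0$ is an equilibrium, and $\|J^{-1}\|\le n^5$ with probability $1-O(n^{-1/2})$. The relaxation time of (ALT) there is then $O(n^{10})$.
3. If $\beta=0$, there is a list of $\exp(O(n^2\log n))$ stationary rules such that, with probability $1-O(n^{-1/2})$, one of them makes $z^*=0$ $O(n^5)$-stable.

## 4 Conclusions and open problems

In random two-team zero-sum games, memory, communication and tuning do not give smooth time-invariant learning a polynomial local convergence guarantee. A shared clock of period two stabilizes every equilibrium.

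Three questions remain. What is the best exponent in Theorem 3.2? Does it hold with a fixed number of players and many actions? Can any method find an equilibrium of the random GMP with $\beta>0$ in polynomial time?

## A Further related work

**Worst-case barriers.** Computing equilibria of two-team zero-sum polymatrix games is PPAD-complete (Anagnostides et al., 2026; Bernasconi et al., 2026). Milionis et al. (2022) and Soleymani et al. (2026) give topological obstructions to global convergence. These results do not address local stability in typical games.

**Random games.** Galla and Farmer (2013) and Chan and Galla (2026) study particular learning rules in Gaussian games. Ben Arous et al. (2021) count stable equilibria of random vector fields. On the positive side, Johnston et al. (2026) show that simple dynamics succeed in most large generic games that have a pure equilibrium. Our games have none with high probability.

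**Tools.** Hyperbolic geometry entered robust stabilization through Khargonekar and Tannenbaum (1985). For methods with scalar coefficients, complex analysis relates convergence rates to the spectrum (Azizian et al., 2020). The formula behind Lemma C.1 is the logarithmic potential known from the theory of Brown measures (Hall and Ho, 2022; Zhong, 2021). We need finite-dimensional bounds that are uniform in $Q$, and derive them by interpolation in the style of Guerra (2003) and Barbier and Macris (2019).

## B Game dynamics

Let $g^-$ be the previous feedback. The methods of Corollary 3.3 are:

- **GDA:** $z^+=\operatorname{clip}(z+\eta Dg)$.
- **OGDA:** $z^+=\operatorname{clip}(z+\eta D(2g-g^-))$.
- **OMWU:** $z_i^+=(z_i+a_i)/(1+z_ia_i)$, where $a_i=\tanh(\eta\sigma_i(2g_i-g_i^-))$.
- **KPV-GDA:** $z^+=\operatorname{clip}(z+\eta Dg+\eta K(z-\vartheta))$ and $\vartheta^+=\vartheta+\eta P(z-\vartheta)$, for arbitrary matrices $K,P$.
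- **EG:** $z^+=\operatorname{clip}\big(z+\eta D\nabla U(\operatorname{clip}(z+\eta D\nabla U(z)))\big)$.

The original KPV-GDA also projects $\vartheta$. That projection is inactive when $P=pI$ with $0\le\eta p\le1$.

The first four methods are stationary rules, with rest states $z$, $(z,g)$, $(z,g)$ and $(z,z)$. They are smooth there because, at a rest pair, no argument of $\operatorname{clip}$ equals $\pm1$. EG uses two gradients per step and is treated in C.4.

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

For a vertex $\bar z$ of the cube, put $\chi_i=\sigma_i\bar z_i(J\bar z+h)_i$. The vector $\chi$ is centered Gaussian with covariance
$$VI-\frac{1-\omega^2}{N}\mathbf 1\mathbf 1^\top+\frac{1+\omega^2}{N}\sigma\sigma^\top,\qquad V=1+\beta^2+\omega^2(1-2/n).$$
So $\chi$ has the law of $\chi'+u\sigma$, where $u$ is an independent Gaussian scalar and the covariance of $\chi'$ consists of the first two terms.

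Let $\mathcal K=\{\chi:\sum_i(\chi_i)_-^2\le a^2N\}$, a convex set. The function $u\mapsto\Pr[\chi'+u\sigma\in\mathcal K]$ is log-concave by Prékopa's theorem. It is even, as one sees by exchanging the teams. Hence $\Pr[\chi\in\mathcal K]\le\Pr[\chi'\in\mathcal K]$.

Put $V'=V-1+\omega^2$ and $\kappa=(1/V'-1/V)/2>0$. With $\varphi$ the $N(0,V)$ density, $\chi'$ has density
$$\sqrt{V/V'}\,\exp\Big(-\frac\kappa N\Big(\sum_i\chi_i\Big)^2\Big)\prod_i\varphi(\chi_i).$$
Use $-\kappa x^2/N\le-tx+t^2N/(4\kappa)$ and $\mathbf 1_{\mathcal K}\le e^{aN}\prod_ie^{-(\chi_i)_-^2/a}$. This gives
$$\Pr[\chi\in\mathcal K]\le\sqrt{V/V'}\,\Big[e^{a+t^2/(4\kappa)}\int\varphi(x)e^{-tx-x_-^2/a}\,dx\Big]^N.$$
As $a\downarrow0$, the bracket tends to $e^{t^2/(4\kappa)}\int_0^\infty\varphi(x) e^{-tx}dx$. This equals $1/2$ at $t=0$ and has negative derivative there. Since $V,V',\kappa$ have positive limits, we can fix $t,a>0$ so that the bracket is at most $1/2-c$ for large $n$. So with probability $1-e^{-cn}$, no vertex has $\chi\in\mathcal K$.

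Put $\delta=a^2/C_J^2$ and assume $\|J\|\le C_J$. Suppose an equilibrium $z$ has $|S|<\delta N$, and let $\bar z$ be a nearest vertex. Then $\sigma_i\bar z_i(Jz+h)_i\ge0$ for all $i$, and $\|J(z-\bar z)\|^2\le a^2N$. Thus $\bar z$ has $\chi\in\mathcal K$, a contradiction.

Finally, fix a face with $|S|\ge2$ and pure coordinates $\bar z_{S^c}$. The polynomial $\det J_{SS}$ is nonzero, so almost surely the equations $g_S=0$ determine $z_S$. For $i\notin S$, the resulting $g_i$ is a rational function of the coefficients. It equals $-\bar z_iJ_{iS}J_{SS}^{-1}J_{Si}$ when $h$ and all entries outside the block $S\cup\{i\}$ vanish. So it is not identically zero, and is almost surely nonzero. ∎

### C.2 Proof of Theorem 3.4

We use two standard facts about the GOE. First, $\mathbb E[WAW]=\tau(A)I+A^\top/d$. Second, if $f$ is $L$-Lipschitz in the Frobenius norm, then $\operatorname{Var}f\le2L^2/d$ and $\Pr[f-\mathbb Ef>t]\le\exp(-dt^2/(4L^2))$. Throughout, $d^{-1/5}\le\varepsilon\le\varepsilon_0$.

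For a complex matrix $Q$, define
$$\Psi(Q,W)=\tau\log\big((Q-W)(Q-W)^*+\varepsilon^2\big),\qquad F(Q)=\mathbb E\,\Psi(Q,W),$$
$$\Theta(Q,W)=\varepsilon^2\,\tau\Big(\big((Q-W)(Q-W)^*+\varepsilon^2\big)^{-1}\Big),\qquad\Lambda(Q)=\max_{b\ge0}\big\{\tau\log(QQ^*+b)-b\big\}.$$
Differentiation shows that $\Psi$ and $\Theta$ are $1/(\varepsilon\sqrt d)$-Lipschitz in $W$.

**Lemma C.1.** For every complex $Q$, with $x$ ranging over $\mathbb R$:

1. $\mathbb E\,\Theta(Q,W)\le2\varepsilon$.
2. For every real $y$, $\;F(Q)\ge\inf_x\{\Lambda(Q-x-iy)+x^2-y^2\}-C\varepsilon$.
3. If $Q$ is real, $\;F(Q)\le\inf_x\{\Lambda(Q-x)+x^2\}+C\varepsilon$.
4. The function $x\mapsto\Lambda(Q-x)+x^2$ is convex.

*Proof.* Let $W'$ be an independent GOE matrix. For $s,t\in[0,1]$, $w\in\mathbb C$ and $a\ge\varepsilon$, put
$$X=Q-w-\sqrt s\,W-i\sqrt t\,W',\qquad Y=(XX^*+a^2)^{-1},\qquad\tilde Y=(X^*X+a^2)^{-1},$$
$$G=\begin{pmatrix}-ia&X\\X^*&-ia\end{pmatrix}^{-1}=\begin{pmatrix}iaY&YX\\X^*Y&ia\tilde Y\end{pmatrix}.$$
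Then $\|G\|\le1/\varepsilon$. The normalized traces of the blocks of $G$ are $C/(\varepsilon^2\sqrt d)$-Lipschitz, so their standard deviations are $O(1/(d\varepsilon^2))$. Let $v=\mathbb E\,a\tau(Y)$ and $\gamma=\mathbb E\,\tau(X^*Y)$.

Write $\hat W=\begin{pmatrix}0&W\\W&0\end{pmatrix}$. For a further independent GOE matrix $W''$, the first GOE fact gives
$$\mathbb E''[\hat W''G\hat W'']=\Sigma+\mathcal E,\qquad\Sigma=\begin{pmatrix}ivI&\gamma I\\\bar\gamma I&ivI\end{pmatrix},\qquad\mathbb E\|\mathcal E\|\le\frac C{d\varepsilon^2}.\tag{2}$$
In particular $\mathbb E\|\mathcal EG\|\le C/(d\varepsilon^3)\le C\varepsilon$.

*Part 1.* Take $(s,t,w,a)=(1,0,0,\varepsilon)$ and write $G^{-1}=Z-\hat W$. Gaussian integration by parts and (2) give $(Z-\Sigma)\,\mathbb EG=I+O(\varepsilon)$. The matrix $Z-\Sigma$ is a Hermitian matrix minus $i(\varepsilon+v)I$. Therefore $v\le\|\mathbb EG\|\le2/(\varepsilon+v)$, so $\mathbb E\Theta=\varepsilon v\le2\varepsilon$.

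*Parts 2 and 3.* Let $f(s,t,w,a)=\mathbb E\,\tau\log(XX^*+a^2)=\frac1d\mathbb E\log|\det G^{-1}|$. Integration by parts gives $\partial_sf=-\frac1{2d}\operatorname{Re}\mathbb E\operatorname{tr}(G\hat W''G\hat W'')$. The derivative in $t$ follows by replacing $X$ with $-iX$. By (2),
$$\partial_sf=v^2-\operatorname{Re}(\gamma^2)+O(\varepsilon),\qquad\partial_tf=v^2+\operatorname{Re}(\gamma^2)+O(\varepsilon).$$
Also $\partial_af=2v$, and the differential in $w$ is $-2\operatorname{Re}(\gamma\,dw)$.

We integrate along paths with parameter $u\in[0,1]$. The differential equations below have bounded continuous right-hand sides, so they have solutions.

First fix $w$, take $s=t=(1-u)/2$, and start from $a(0)=\varepsilon$. Then $df/du=\dot a^2-(v-\dot a)^2+O(\varepsilon)$. The choice $\dot a=\sqrt b$, for arbitrary $b\ge0$, gives $f(\frac12,\frac12,w,\varepsilon)\ge\Lambda(Q-w)-C\varepsilon$. The choice $\dot a=v$ and Jensen's inequality give, with $a=a(1)$,
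$$f(\tfrac12,\tfrac12,w,\varepsilon)\le\tau\log\big((Q-w)(Q-w)^*+a^2\big)-(a-\varepsilon)^2+C\varepsilon .$$
Put $b=(1-\varepsilon)a^2$. Then $(a-\varepsilon)^2\ge b-\varepsilon$, and replacing $a^2$ by $b$ in the logarithm costs at most $-\log(1-\varepsilon)$. Hence
$$f(\tfrac12,\tfrac12,w,\varepsilon)=\Lambda(Q-w)+O(\varepsilon).$$

Next fix $a=\varepsilon$, take $s=1-u/2$ and $t=u/2$, and start from $w(0)=0$. Then $df/du=\operatorname{Re}[(\gamma-\dot w)^2-\dot w^2]+O(\varepsilon)$, so
$$F(Q)=\Lambda(Q-w(1))+\int_0^1\operatorname{Re}\big[\dot w^2-(\gamma-\dot w)^2\big]\,du+O(\varepsilon).$$
For part 2, choose $\dot w=\operatorname{Re}\gamma+iy$. Then $\gamma-\dot w$ is imaginary, and the integral is at least $(\operatorname{Re}w(1))^2-y^2$. For part 3, choose $\dot w=x$. Now $X$ and $\bar X$ have the same law, so $\gamma$ is real and the integral is at most $x^2$.

*Part 4.* The function is continuous. At a given $x$, let $b$ attain the maximum, and put $R=Q-x$, $Y=(RR^*+b)^{-1}$, $\tilde Y=(R^*R+b)^{-1}$ and $m=R^*Y$. Optimality gives $\tau Y\le1$. Freezing $b$ gives a smooth minorant that touches at $x$, with second derivative
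$$2+2b\,\tau(Y\tilde Y)-2\operatorname{Re}\tau(m^2)\ge2-2\tau(m^*m)\ge2-2\tau Y\ge0 .$$
A continuous function with such a minorant at every point is convex. ∎

**Geometry of graphs.** Fix a $b_*$-admissible $Q_0$, and choose $b\in[b_*,1]$ with $\tau((Q_0^2+b)^{-1})=1$. Constants in the rest of C.2 depend only on $b_*$. For any $Q$, now put
$$Y=(QQ^*+b)^{-1},\quad\tilde Y=(Q^*Q+b)^{-1},\quad m=Q^*Y=\tilde YQ^*,\quad\Pi(Q)=\begin{pmatrix}b\tilde Y&\sqrt b\,m\\\sqrt b\,m^*&I-bY\end{pmatrix}.$$
This is the orthogonal projector onto the column space of $V=\binom{\sqrt b\,I}{Q}$. We use $\tau=\frac1d\operatorname{tr}$ and $\|A\|_2^2=\tau(A^*A)$ also in dimension $2d$, and write $\Pi_0=\Pi(Q_0)$.

Along a holomorphic curve $Q(\xi)$, we have $\partial\Pi=(I-\Pi)V'(V^*V)^{-1}V^*$. Define the inner product $\langle A,B\rangle_*=b\,\tau(B^*YA\tilde Y)$. Direct computation gives
$$E:=\|Q'\|_*^2=\|\partial\Pi\|_2^2=\partial\bar\partial\,\tau\log(QQ^*+b).$$
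Differentiating $\Pi\,\partial\Pi=0$ and $(I-\Pi)\bar\partial\Pi=0$ gives $\partial\bar\partial\Pi=\partial\Pi\,\bar\partial\Pi-\bar\partial\Pi\,\partial\Pi$. So for any constant matrix $A$,
$$|\partial\,\tau(A\Pi)|\le C\|A\|\sqrt E,\qquad|\partial\bar\partial\,\tau(A\Pi)|\le2\|A\|E.\tag{3}$$

Put $\tau m=\gamma=\gamma_1+i\gamma_2$, $\;\nu=\tau Y-1$ and $\alpha=b\,\tau(Y\tilde Y)$. The functions $\gamma$ and $\nu$ are affine in $\Pi$. At $Q_0$, the choice of $b$ and the symmetry of the spectrum give
$$\gamma=\nu=\tau(mY)=0,\qquad\alpha=:\alpha_0\in[b,1],\qquad\tau(m^2)=1-\alpha_0,\qquad\tau(Y^2)=\alpha_0/b.\tag{4}$$
Each of these quantities changes by $O(r)$ when $\|\Pi(Q)-\Pi_0\|_2\le r$. For a constant $K$, define the barrier
$$\mathcal B(Q)=\tau\log(QQ^*+b)-b+\frac{b\nu^2}{2\alpha_0}-\frac{\gamma_1^2}{2\alpha_0}+K\gamma_2^2 .$$

**Lemma C.2.** There are $K,\kappa,r_0,C_1>0$ such that the following hold for $r\le r_0$, on the set $\|\Pi(Q)-\Pi_0\|_2\le r$.

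1. For every fixed orthogonal projector $P$ of rank $d$, the function $\mathcal B(Q)-\kappa\|\Pi(Q)-P\|_2^2$ is subharmonic along holomorphic curves.
2. $F(Q)\ge\mathcal B(Q)-C_1(r^3+\varepsilon)$. If $Q$ is real, then also $F(Q)\le\mathcal B(Q)+C_1(r^3+\varepsilon)$.

*Proof. Part 1.* Write $Q'=qI+R$ with $\langle R,I\rangle_*=0$, so that $E=\alpha|q|^2+\|R\|_*^2$. We have
$$\partial\gamma=-\tau(mQ'm),\qquad\partial\bar\gamma=\langle Q',I\rangle_*=\alpha q .$$
Let $\mu=\partial\gamma_2$. Then $\partial\gamma_1=\alpha q+i\mu$ and
$$2i\mu=-q\big(\tau(m^2)+\alpha\big)-\tau(mRm).$$
Here $\tau(m^2)+\alpha=1+O(r)$ by (4). Also $|\tau(mRm)|\le\|R\|_*/\sqrt b$, because $Q^*Y^{1/2}$ and $\tilde Y^{1/2}Q^*$ are contractions. Thus $|q|\le C(|\mu|+\|R\|_*)$, and
$$E\le C_2\big(\|R\|_*^2+|\mu|^2\big).$$
By (3) and (4),
$$\partial\bar\partial\mathcal B\ge E-\frac{|\alpha q+i\mu|^2}{\alpha_0}+2K|\mu|^2-C_KrE\ge\|R\|_*^2+2K|\mu|^2-C_3\sqrt E\,|\mu|-C_K'rE,$$
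where $C_2,C_3$ do not depend on $K$. Use $C_3\sqrt E|\mu|\le E/(4C_2)+C_2C_3^2|\mu|^2$. Choose $2K=1+C_2C_3^2$, and then $r_0$ small. We obtain $\partial\bar\partial\mathcal B\ge E/(2C_2)$.

Finally, $\|\Pi-P\|_2^2=2-2\tau(P\Pi)$, whose $\partial\bar\partial$ is at most $4E$ by (3). Take $\kappa=1/(8C_2)$.

*Part 2.* For $w=x+iy$ and $u\ge-b$, let
$$\phi(w,u)=\tau\log\big((Q-w)(Q-w)^*+b+u\big)-b-u+x^2-y^2.$$
Then $\max_u\phi=\Lambda(Q-w)+x^2-y^2$. At the origin,
$$\phi_w=-\gamma,\quad\phi_u=\nu,\quad\phi_{ww}=1-\tau(m^2),\quad\phi_{w\bar w}=\alpha,\quad\phi_{wu}=\tau(mY),\quad\phi_{uu}=-\tau(Y^2).$$
The third derivatives are combinations of traces of products of $Y,\tilde Y,m,m^*$, evaluated at $(Q-w,b+u)$. They are bounded uniformly in $Q$ when $|u|\le b/2$. So for $|w|,|u|=O(r)$, (4) gives
$$\phi(w,u)=\phi(0,0)-2\gamma_1x+2\alpha_0x^2+2\gamma_2y+\nu u-\frac{\alpha_0}{2b}u^2+O(r^3).$$

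The quadratic in $u$ peaks at $u=O(r)$ and falls by at least $cr^2$ at distance $r$ from its peak. Since $\phi$ is concave in $u$, its global maximum lies in that interval once $r_0$ is small. The same reasoning applies to the minimum over $x$, since $\max_u\phi$ is convex in $x$ by Lemma C.1(4). Hence, for $y=O(r)$,
$$\inf_x\max_u\phi=\phi(0,0)+\frac{b\nu^2}{2\alpha_0}-\frac{\gamma_1^2}{2\alpha_0}+2\gamma_2y+O(r^3).$$
The lower bound follows from Lemma C.1(2) with $y=K\gamma_2/2$. For real $Q$ we have $\gamma_2=0$, and the upper bound follows from Lemma C.1(3). ∎

**Completion of the proof.** Assume $\mathcal S=\mathcal S(Q,M)$ is nonempty. Put $Q_0=Q(1)$ and $r=\varepsilon^{2/7}$. We will take $c_0\le1$, so
$$\log M\le c_0r^{-1/2},\qquad\varepsilon\log M\le r^3 .$$

*Step 1: a chain of discs.* Substitute $\zeta=(1+1/M)\tanh(\xi/2)$. The disc becomes the strip $|\operatorname{Im}\xi|<\pi/2$. The points $\zeta=0$ and $\zeta=1$ become $\xi=0$ and $\xi=\ell:=\log(2M+1)$.

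For $W_1\in\mathcal S$, put
$$T=(Q-W_1)^{-1},\qquad V_1=\binom{\sqrt b\,T}{I+W_1T}.$$
The matrix $V_1$ is holomorphic and has full column rank everywhere. Away from the poles of $Q$, it equals $VT$ with $T$ invertible. So $\Pi(\xi):=\Pi(Q(\xi))$ extends smoothly to the strip. Since $T(0)=0$, the upper left block of $\Pi(0)$ vanishes, and $\|\Pi(0)-\Pi_0\|_2\ge b$. Also $\Pi(\ell)=\Pi_0$.

By continuity, we can choose real points $\xi_0<\dots<\xi_k=\ell$ that are not poles, with gaps at most $1$ and $k\le C\log M$, such that
$$\|\Pi(\xi_j)-\Pi_0\|_2\le r/2\ \text{ for all }j,\qquad\|\Pi(\xi_0)-\Pi_0\|_2\ge r/3.\tag{5}$$
These points depend only on $Q$. Let $\operatorname{avg}_j$ be the area average over the unit disc centered at $\xi_j$.

*Step 2: typical matrices.* Define
$$A_j(W)=\operatorname{avg}_j\Psi(Q(\xi),W)-\Psi(Q(\xi_j),W),\qquad B_j(W)=\operatorname{avg}_j\Theta(Q(\xi),W).$$
The poles contribute only integrable logarithmic singularities. Both functions are $2/(\varepsilon\sqrt d)$-Lipschitz. Call $W$ *typical* if $A_j(W)\ge\mathbb EA_j-\varepsilon$ and $B_j(W)\le\mathbb EB_j+\varepsilon$ for all $j$. This fails with probability at most
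$$2(k+1)\exp(-d^2\varepsilon^4/16)\le\exp(-d^2\varepsilon^4/20).$$
Suppose that a typical $W$ is within $\varepsilon^2\sqrt d$ of some $W_1\in\mathcal S$. We derive a contradiction. By Lemma C.1(1),
$$A_j(W_1)\ge\mathbb EA_j-3\varepsilon,\qquad B_j(W_1)\le5\varepsilon.\tag{6}$$

*Step 3: the mean is almost harmonic.* Use this $W_1$ to define $T$. Add $\frac2d\log|\det T(\xi)|$ to each of $F(Q(\xi))$, $\Psi(Q(\xi),W_1)$ and $\mathcal B(Q(\xi))$. Call the results $\hat F$, $\hat\Psi$ and $\hat{\mathcal B}$.

We have $\hat F=\mathbb E\,\tau\log(V_W^*V_W)$, where $V_W=\binom{\varepsilon T}{I+(W_1-W)T}$ is holomorphic of full rank. So $\hat F$ is continuous and subharmonic on the strip. Likewise $\hat{\mathcal B}$ is $\tau\log(V_1^*V_1)$ plus a smooth function of $\Pi$. The added term is harmonic off the poles, so Lemma C.2 holds for $\hat F$ and $\hat{\mathcal B}$, and by continuity it holds at the poles too.

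Next, $\hat\Psi=\tau\log(I+\varepsilon^2T^*T)\ge0$. For $0\le x\le M^2$,
$$\log(1+x)\le\big(1+\log(1+M^2)\big)\frac{x}{1+x}.$$
Since $\|T\|\le M$, it follows that $\hat\Psi\le C\log M\cdot\Theta(Q,W_1)$. With (6), this gives
$$\operatorname{avg}_j\hat F-\hat F(\xi_j)\le\operatorname{avg}_j\hat\Psi-\hat\Psi(\xi_j)+3\varepsilon\le C\varepsilon\log M\le Cr^3.\tag{7}$$

*Step 4: the curve is slow.* Let $\rho_j(\xi)=\|\Pi(\xi)-\Pi(\xi_j)\|_2^2$ and $e_1=C_1(r^3+\varepsilon)$. By (5), Lemma C.2 applies where $\rho_j<r^2/4$. Define
$$\psi=\begin{cases}\max\{\hat F-\kappa r^2/8,\ \hat{\mathcal B}-e_1-\kappa\rho_j\}&\text{where }\rho_j<r^2/4,\\\hat F-\kappa r^2/8&\text{where }\rho_j>r^2/8 .\end{cases}$$
The two definitions agree on the overlap, because $\hat{\mathcal B}-e_1\le\hat F$. Hence $\psi$ is subharmonic on the strip, and $\psi\le\hat F-\kappa\min\{\rho_j,r^2/8\}$. Since $Q(\xi_j)$ is real, $\psi(\xi_j)\ge\hat F(\xi_j)-2e_1$. The sub-mean-value inequality and (7) give
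$$\operatorname{avg}_j\min\{\rho_j,r^2/8\}\le Cr^3 .$$

Consecutive discs share at least a third of their area. For small $r$, Markov's inequality therefore gives a common point where $\rho_j$ and $\rho_{j+1}$ are both $O(r^3)$. Thus
$$\|\Pi(\xi_j)-\Pi(\xi_{j+1})\|_2\le Cr^{3/2}.$$
Summing over $j$ and using (5) gives $r/3\le Cr^{3/2}\log M\le Cc_0r$. The constant $C$ does not depend on $c_0$, so this is false for small $c_0$. ∎

### C.3 Proof of Theorem 3.2

Let $M=\exp(n^{\theta/40})$. Fix one rule and one face of the cube, with mixing set $S$ of size $d\ge\delta N$ and pure coordinates $\bar z$. Let $H=J_{SS}$. Let $\mathcal R$ collect $h$ and the other entries of $J$; it is independent of $H$. Put
$$\varepsilon=d^{-\theta/5},\qquad\lambda=\omega\sqrt{d/n},\qquad\Delta=\lambda\varepsilon^2\sqrt d/2 .$$
Then $\lambda_0:=\omega\sqrt{2\delta}\le\lambda\le\sqrt2$, and $\Delta\to\infty$.

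**Step 1: linearization.** For $x\in(-1,1)^S$, put $z=(x,\bar z)$, $g_S=0$ and $g_{S^c}=(Jz+h)_{S^c}$. This pair depends only on $(x,\mathcal R)$. If it is a rest pair, let $\mathsf A=\partial_s\Phi$, $\mathsf B=\partial_g\Phi$ and $\mathsf C=\partial_s\pi$ at its rest state. Countably many local $C^1$ extensions suffice, so these are Borel functions of the pair.

Keeping $(x,\mathcal R)$ fixed, regard $H$ as an arbitrary symmetric matrix. Put $\mathsf A_H=\mathsf A+\mathsf BJ\mathsf C$ and
$$T_H(\zeta)=\sum_{t\ge0}\zeta^{t+1}\big[\mathsf C\mathsf A_H^t\mathsf B\big]_{SS}.$$
Let $\mathcal H(x,\mathcal R)$ be the set of $H$ satisfying
$$\|\mathsf C\mathsf A_H^t\mathsf B\|\le M\exp(-t/M)\ \text{ for all }t,\qquad T_H(1)H=-I.\tag{8}$$
We take this set to be empty if $(z,g)$ is not a rest pair.

*If $z$ is an $M$-stable equilibrium, then $H\in\mathcal H(x,\mathcal R)$.* To see this, differentiate Definition 2.3 at fixed $t$. The direction $e$ gives the inequality in (8).

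For the identity, take $u$ supported on $S$, and let $w$ be $Ju$ with its $S$-coordinates set to zero. Then $(u,w)$ is tangent to the rest pairs. Let $s'$ be the derivative of $\bar s$ in this direction. Definition 2.2 gives $s'=\mathsf As'+\mathsf Bw$ and $\mathsf Cs'=u$, so
$$(I-\mathsf A_H)s'=\mathsf B(w-Ju).$$
Stability gives $\mathsf C\mathsf A_H^ts'\to0$. By telescoping, $\sum_t\mathsf C\mathsf A_H^t\mathsf B(w-Ju)=u$. The vector $w-Ju$ equals $-Hu_S$ on $S$ and vanishes elsewhere. This proves (8).

*Each nonempty $\mathcal H(x,\mathcal R)$ is contained in some $\mathcal S(Q,M^3)$, with $Q$ real on the real axis and $Q(1)=0$.* By (8), $T_H$ is holomorphic with norm at most $6M^2\le M^3$ on $|\zeta|<1+1/(2M)$. It vanishes at $0$ and is invertible at $1$. For $H,H'$ in the set, the resolvent identity gives
$$T_H-T_{H'}=T_H(H-H')T_{H'}$$
near $0$, and hence on the whole disc. So the meromorphic function $Q=T_H^{-1}+H$ does not depend on $H$, and it has the stated properties.

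**Step 2: a fixed curve.** We claim that every deterministic $Q$ of this kind satisfies
$$\Pr\big[\operatorname{dist}_F(H,\mathcal S(Q,M^3))\le\Delta\big]\le\exp(-cn^{2-4\theta/5}).\tag{9}$$
In distribution, $H=H_0+\lambda(W-\operatorname{diag}W)$. Here $W$ is GOE, and
$$H_0=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$$
is independent of it. The blocks correspond to the teams, and $G$ has independent $N(0,(1-\omega^2)/n)$ entries. The spectrum of $H_0$ is symmetric.

Say that $G$ is $d_1\times d_2$ with $d_1\le d_2\le n$. Add independent rows to make it square; this can only increase $\|Gv\|$. Its entries have variance at most $1/d_2$. Fix $t=\lambda_0^2/16$. By the quarter-circle law and Gaussian concentration, with probability $1-e^{-cn^2}$ the square matrix has at least $td_2/4\ge td/8$ singular values below $t$. Then $H_0$ has at least $td/8$ eigenvalues in $[-t,t]$. With $Q_0=-H_0/\lambda$ and $b_*=t^2/\lambda_0^2$,
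$$\tau\big((Q_0^2+b_*)^{-1}\big)\ge\frac{t/8}{2b_*}=1 .$$
So $Q_0$ is $b_*$-admissible.

Also, $\|\operatorname{diag}W\|_F\le\varepsilon^2\sqrt d/2$ except with probability $\exp(-cd^2\varepsilon^4)$. When this holds, the event in (9) puts $W$ within $\varepsilon^2\sqrt d$ of $\mathcal S((Q-H_0)/\lambda,\,2M^3)$. For large $n$ we have $\log(2M^3)\le c_0d^{\theta/35}=c_0\varepsilon^{-1/7}$. Theorem 3.4, applied conditionally on $H_0$, proves (9).

**Step 3: the curve depends on the equilibrium.** Let $p$ be the probability that $\|H\|\le C_J$ and the relative interior of the face contains an $M$-stable equilibrium. Such an equilibrium has $x=-H^{-1}f$, where $f=h_S+J_{SS^c}\bar z$.

If $S$ contains all players and $\beta=0$, then $x=0$ and $\mathcal R$ is deterministic, so (9) bounds $p$ directly. Otherwise $f$ has independent Gaussian coordinates with variances at least $c/n$. By Gaussian regression, we may write $\mathcal R=(f,\mathcal R')$ with $\mathcal R'$ independent of $f$.

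Change variables from $f$ to $x$ at fixed $H$. The Jacobian $|\det H|$, the density of $f$ and the volume of $(-1,1)^S$ are each at most $e^{Cn\log n}$. Therefore
$$p\le e^{Cn\log n}\,\sup_x\Pr\big[H\in\mathcal H\big(x,(-Hx,\mathcal R')\big)\big].$$

Fix $x$, and split $H=H^\parallel+H^\perp$ with $H^\parallel=\mathbb E[H\mid Hx]$. The two parts are independent. Form $\tilde H$ by replacing $H^\parallel$ with an independent copy. Then $\tilde H$ has the law of $H$ and is independent of $(Hx,\mathcal R')$.

The difference $H-\tilde H$ is a centered Gaussian supported on a space of dimension at most $d$, with covariance operator at most $C/n$. So
$$\Pr\big[\|H-\tilde H\|_F>\Delta\big]\le e^{-cn\Delta^2}\le\exp(-cn^{2-4\theta/5}).$$
Condition on $(Hx,\mathcal R')$. This fixes the set $\mathcal H$, and by Step 1 we may apply (9) to $\tilde H$. We obtain
$$p\le\exp\big(Cn\log n-cn^{2-4\theta/5}\big).$$

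Sum over at most $3^N$ faces and $\exp(n^{2-\theta})$ rules. The total is at most $\exp(-cn^{2-4\theta/5})$, because $2-4\theta/5>\max\{1,2-\theta\}$. Theorem 3.1 and the bound on $\|J\|$ exclude all other cases with probability $1-e^{-cn}$. ∎

### C.4 Proof of Corollary 3.3

For the four stationary rules, apply Theorem 3.2 with $\theta=1$.

For EG, perturb a quasi-strict equilibrium within its face. Near the equilibrium, one step multipl[ies] the displacement by $\mathsf E=I+L+L^2$, where $L=\eta D_{SS}H$. The assumed estimate implies $\|\mathsf E^t\|\le M\exp(-t/M)$. On $|\zeta|<9/8$, define
$$\mu(\zeta)=-\tfrac12+\zeta^{-1}\sqrt{1-3\zeta^2/4},\qquad Q(\zeta)=\mu(\zeta)D_{SS}/\eta .$$
Then $Q$ is real on the real axis, $Q(1)=0$, and $1+\mu+\mu^2=\zeta^{-2}$. Since $\zeta^{-2}-\mathsf E=(\mu-L)(1+\mu+L)$,
$$(Q-H)^{-1}=\eta\,\zeta^2(1+\mu+L)(I-\zeta^2\mathsf E)^{-1}D_{SS}.$$
This vanishes at $0$. If $\|J\|\le C_J$, it is holomorphic with norm $O(M^2)$ on $|\zeta|<1+1/(8M)$. So $H\in\mathcal S(Q,M^3)$, where $Q$ depends only on $S$ and $\eta$. Now use (9), a union bound over $S$, and Theorem 3.1. ∎

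### C.5 Proof of Theorem 3.5

*Part 1.* Assume $\|J\|\le C_J$ and the conclusion of Theorem 3.1. Near $z^*$, the players outside $S$ reach their equilibrium actions in one step and stay there. That step at most doubles the error. Later steps multiply the error alternately by $I-\eta J_{SS}$ and $I+\eta J_{SS}$. Each factor has norm at most $2$, and their product has norm $1-\eta^2\|J_{SS}^{-1}\|^{-2}$. So the play stays near $z^*$ and obeys the stated bound.

*Part 2.* Let $A$ be the inverse of the matrix obtained from $J$ by deleting row and column $i$. Let $u$ be the deleted column without its zero entry. Block inversion gives
$$\|J^{-1}e_i\|=\frac{\sqrt{1+\|Au\|^2}}{|u^\top Au|}.$$
The Carbery–Wright inequality states that a nonzero quadratic polynomial $P$ in Gaussian variables satisfies $\Pr[|P|\le a(\mathbb EP^2)^{1/2}]\le C\sqrt a$. Given $A$, we have $(\mathbb E(u^\top Au)^2)^{1/2}\ge\omega^2\|A\|_F/n$.

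Take $a=n^{-3}$ and a union bound over $i$. With probability $1-O(n^{-1/2})$, every denominator is at least $\omega^2n^{-4}\|A\|_F$. When $\|J\|\le C_J$, every numerator is at most $C\|A\|_F$. Hence $\|J^{-1}\|\le Cn^{9/2}\le n^5$.

*Part 3.* Let $\rho(z,g)=D(\operatorname{clip}(z+Dg)-z)$. This vanishes at rest pairs, is smooth near them, and equals $g$ near $(0,0)$. For a matrix $K$, consider the rule
$$z_i^+=\operatorname{clip}\big(z_i-(1-z_i^2)(K\rho)_i\big).$$
The outer projection is inactive near rest pairs, so this is a stationary rule.

List all $K$ whose entries are multiples of $n^{-2}$ and have absolute value at most $n^5+1$. On the event of part 2, one of them has $\|K-J^{-1}\|\le2/n$. For this $K$, the closed loop has Jacobian $I-KJ$ of norm $O(1/n)$ at $0$. The initial feedback error is amplified by at most $\|K\|=O(n^5)$. So $0$ is $O(n^5)$-stable. ∎
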